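\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\Assign}{\mathrm{Assign}}
\newcommand{\Cover}{\mathrm{Cover}}

\begin{document}

\title{Rewriting Linear Systems with two Variables per Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems with at most two variables per inequality, the family $LI(2)$, admit strongly polynomial algorithms. Their structure is easily lost, for instance by passing to the dual or by adding a bound on the objective function. We ask whether auxiliary variables can restore it: how many variables does a system in $LI(2)$ need if a given polytope is to be an affine image of its feasible region?

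We prove unconditional lower bounds that hold for any number of inequalities and arbitrary real coefficients. A polytope with $v$ vertices and $n$ facets in general position needs $v^{\Omega(1/\log n)}$ variables, while $v-1$ always suffice. There are systems of size $O(d)$ with three variables per inequality that need $2^{\Theta(d)}$ variables. The shortest path polytope on $n$ nodes, which is dual to a system of difference constraints, needs $n^{\Theta(\log n)}$ variables.

Finally, the $n\times n$ assignment polytope needs $2^{\Omega(\sqrt n)}$ variables, even if an inverse polynomial error is allowed. The same bound holds for a polytope in $LI(2)$ of size $O(n^2)$ cut by one further inequality.
\end{abstract}

\section{Introduction}

Which algorithms apply to a linear program depends on how it is written. It is therefore useful to know when a model can be rewritten in a form that is easier to solve.

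A system $Ax\le b$ belongs to $LI(k)$ if every inequality has at most $k$ nonzero coefficients. Any system can be brought into $LI(3)$ by introducing partial sums, so $LI(3)$ is as hard as linear programming. For $LI(2)$ much more is known. Building on work of Shostak \cite{Sho} and of Aspvall and Shiloach \cite{AS}, Megiddo \cite{Meg} and Hochbaum and Naor \cite{HN} decided feasibility in strongly polynomial time. Fukuda and Szedl\'ak \cite{FS16} did the same for redundancy and dimension. Dadush, Koh, Natura, Olver and V\'egh \cite{DKNOV} showed how to optimize an arbitrary linear function in strongly polynomial time.

In their work, Fukuda and Szedl\'ak have to avoid three standard operations, because each of them leaves $LI(2)$: changing coordinates, passing to the dual, and bounding a general objective function by a constraint. However, a system that is not in $LI(2)$ may still be an affine image of one that is. The system $0\le x_i\le u_i$, $\sum_i x_i\le c$ is in $LI(2)$ once it is written in the partial sums of the $x_i$. The circulations of a capacitated planar network are differences of face potentials, and these satisfy a system in $LI(2)$ \cite{KNK}. Every zonotope is an image of a cube. By \cite{DKNOV}, such a representation of polynomial size is all one needs to optimize in strongly polynomial time.

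In this paper we study the least number $\nu(P)$ of variables in such a representation of a polytope $P$. Our main result is that for polytopes in general position, little can be gained over listing all vertices. If $P$ has $v$ vertices and $n$ facets, then
\[
v^{1/(4\ln(en))}\le \nu(P)\le v-1
\]
(see Theorem \ref{thm_main}). A generic perturbation of the $d$-cube needs at least $(4/3)^{d-1}$ variables. From this we get systems in $LI(3)$ of size $O(d)$ with $\nu=2^{\Theta(d)}$, which is the largest possible gap up to the constant in the exponent (see Corollary \ref{cor_three}). To our knowledge, the quantity $\nu$ has not been studied before, and no superpolynomial lower bound on it was known for a polytope with polynomially many facets.

The proof starts from a fact used in \cite{FS16}: a tight inequality of a system in $LI(2)$ can be removed by substituting one variable for another. In Section \ref{sec_subst} we count how many variables must disappear in this way when we pass to a face of $P$. In Section \ref{sec_path} the same count gives the tight bound $n^{\Theta(\log n)}$ for the shortest path polytope (see Theorem \ref{thm_path}). In Section \ref{sec_assign} a different argument shows that dualizing, or adding a single dense inequality, can raise $\nu$ from $O(n^2)$ to $2^{\Omega(\sqrt n)}$ (see Theorems \ref{thm_assign} and \ref{thm_dense}).

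The closest earlier work is of two kinds. Fukuda and Szedl\'ak \cite{FS17} showed that dual cyclic polytopes cannot in general be realized in $LI(2)$, when no auxiliary variables are allowed. With auxiliary variables, other restricted formulations have been studied. Fiorini and Pashkovich \cite{FP} proved that the assignment polytope is an image of the path polytope of a network only if the network has size $2^{\Omega(n)}$. Jerrum and Snir \cite{JS} proved such a bound for $(\max,+)$-circuits, and Hertrich and Stargalla \cite{HS} for circuits that may also multiply by positive constants. We know of no way to transfer these bounds to $LI(2)$. For networks there is an obstruction: planar projections of path polytopes have quasi-polynomially many vertices \cite{Gus}, whereas the Klee--Minty cube, which is in $LI(2)$, has one with exponentially many \cite{GHOT}. Lower bounds for unrestricted extended formulations \cite{FMPTW} do not help either, since our examples have few facets.

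Note that our results concern representations of the feasible region, and do not exclude other kinds of reductions to $LI(2)$. For the assignment polytope we do not determine the exponent: our upper bound is $2^{O(n)}$.

\section{Definitions and Preliminaries}

All polytopes and faces are nonempty. For a polyhedron $F$ we denote by $\lin F$ the linear space parallel to its affine hull. The number of vertices of a polytope $P$ is $v(P)$. A $d$-dimensional polytope in $\R^d$ is in \emph{general position} if any $d$ of its facet normals are linearly independent.

A \emph{lift} of a polytope $P\subseteq\R^d$ with $N$ variables consists of a polyhedron $Q\subseteq \R^N$, given by a finite system in $LI(2)$, and an affine map $\pi$ with $\pi(Q)=P$. The polyhedron $Q$ may be unbounded and need not be full-dimensional. We let $\nu(P)$ be the least $N$ for which a lift exists. The number of inequalities is not counted. Clearly $\nu$ is invariant under affine isomorphisms.

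Our upper bounds use very special lifts. The \emph{order polytope} of a finite poset $\Pi$ is
\[
\{x\in[0,1]^\Pi \mid x_a\ge x_b \text{ whenever } a<b\}.
\]
Its vertices are the incidence vectors of the down-sets of $\Pi$ \cite{Sta}. Let $\omega(P)$ be the least size of a poset whose order polytope has $P$ as an affine image. Then $\nu(P)\le\omega(P)$, and $\omega(P)=0$ if $P$ is a point.

\begin{lemma}\label{lem_upper}
For polytopes $P_1,P_2\subseteq\R^d$ we have
\[
\omega(P_1+P_2)\le\omega(P_1)+\omega(P_2),\qquad
\omega(\conv(P_1\cup P_2))\le\omega(P_1)+\omega(P_2)+1 .
\]
In particular $\nu(P)\le v(P)-1$ for every polytope $P$.
\end{lemma}

\begin{proof}
Let $P_i$ be the image of the order polytope of $\Pi_i$ under $\pi_i$. For the sum, take the disjoint union of the posets and add the maps. For the convex hull, place a new element $*$ above all of $\Pi_1$ and below all of $\Pi_2$, and use the map
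\[
(x^1,x_*,x^2)\mapsto \pi_1(x^1)+x_*\bigl(\pi_2(\mathbf 0)-\pi_1(\mathbf 1)\bigr)+\pi_2(x^2)-\pi_2(\mathbf 0).
\]
It sends a down-set without $*$ to $\pi_1(x^1)$, and a down-set with $*$ to $\pi_2(x^2)$.
\end{proof}

\section{A Lower Bound for all Polytopes in General Position}

In this section we prove our main result. We rely on the following theorem, whose proof is given in Section \ref{sec_subst}.

\begin{theorem}\label{thm_merge}
Let $P\subseteq\R^d$ have a lift with $N$ variables. Then every face $F$ of $P$ can be assigned a list $\B(F)$ of at most $N$ vectors spanning $\lin F$, such that the following holds. For a subspace $K$, let $\beta(F,K)$ be the number of entries of $\B(F)$ outside $K$. If $F'\subseteq F$ are faces and $K,K',H$ are subspaces with
\[
K\subseteq H,\qquad \lin F'\subseteq H,\qquad K\cap\lin F'\subseteq K',
\]
then
\[
\beta(F',K')\le\beta(F,K)-\tfrac12\,\beta(F,H).
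\]
\end{theorem}

\begin{theorem}\label{thm_main}
Let $P$ be a polytope of dimension $d\ge2$ in general position with $n$ facets, and let $L=\min\{n,2\ln\nu(P)\}$. Then
\[
v(P)\le (en/L)^{2L},\qquad\text{and hence}\qquad \nu(P)\ge v(P)^{1/(4\ln(en))}.
\]
If $P$ is moreover combinatorially a cube, then $\nu(P)\ge(4/3)^{d-1}$.
\end{theorem}

Note that the first inequality gives $\nu(P)=2^{\Omega(d)}$ whenever $n=O(d)$ and $v(P)=2^{\Omega(d)}$. The factor $\ln(en)$ in the second one cannot be dropped, since every polygon has $\nu=2$. General position enters through the following observation.

\begin{observation}\label{obs_gen}
Let $P$ be in general position and let $F$ be a face of dimension $k+1\ge2$. Then a nonzero vector of $\lin F$ is parallel to at most $k$ facets of $F$, and every edge of $F$ lies in exactly $k$ facets of $F$.
\end{observation}

Indeed, $F$ lies in at least $d-k-1$ facets of $P$, and distinct facets of $F$ are cut out by distinct further facets of $P$. A vector of $\lin F$ parallel to $k+1$ facets of $F$ is thus orthogonal to $d$ facet normals, so it is zero. The second statement follows, because an edge of a $(k+1)$-dimensional polytope always lies in at least $k$ facets.

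\begin{proof}[Proof of Theorem \ref{thm_main}]
Apply Theorem \ref{thm_merge} with $N=\nu(P)$. Write $\beta(F)=\beta(F,\{0\})$, and let $m(F)$ be the number of edges of $F$. We choose a random chain of faces $P=F_d\supset F_{d-1}\supset\dots\supset F_1$ with $\dim F_k=k$, and compare how fast $\beta$ and $m$ decrease along it.

Suppose that $F=F_{k+1}$ has been chosen. Let $F^1,F^2,\dots$ be its facets, of which there are at least $k+2$ and at most $n$. Put $q_j=m(F^j)/m(F)$, and number the facets so that $q_1\ge q_2\ge\cdots$. By Observation \ref{obs_gen} we have $\sum_jq_j=k$. We choose $F_k=F^j$ with probability $q_j/k$, and we put
\[
p=\frac1k\sum_{j>k}q_j\in(0,1].
\]

By Observation \ref{obs_gen}, every nonzero entry of $\B(F)$ lies outside $\lin F_k$ with probability at least $p$. Theorem \ref{thm_merge} with $K=K'=\{0\}$ and $H=\lin F_k$ gives
\begin{equation}\label{eq_beta}
\E[\beta(F_k)\mid F]\le(1-p/2)\,\beta(F).
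\end{equation}
By Jensen's inequality, $\E[\ln\beta(F_k)\mid F]\le\ln\beta(F)-p/2$. Let $p_k$ be the expected value of $p$ in the step that chooses $F_k$, and let $\Lambda=p_1+\dots+p_{d-1}$. Since $\beta(P)\le N$ and $\beta(F_1)\ge1$, we get $\Lambda\le2\ln N$. Also $\Lambda<d<n$, so $\Lambda\le L$.

We now turn to the edges. We have $q\ln(1/q)\le1-q$ and $\sum_{j\le k}(1-q_j)=kp$. By concavity, $\sum_{j>k}q_j\ln(1/q_j)\le kp\ln(n/(kp))$. Therefore
\[
\E[\ln m(F)-\ln m(F_k)\mid F]=\frac1k\sum_jq_j\ln\frac1{q_j}\le p\ln\frac{en}{kp}.
\]
The right side is concave in $p$, and $m(F_1)=1$. Summing over all steps gives
\[
\ln m(P)\le\Lambda\ln(en)+\sum_kp_k\ln\frac1{p_k}+\sum_kp_k\ln\frac1k .
\]
The first sum is at most $\Lambda\ln(n/\Lambda)$ by concavity. Since $p_1+\dots+p_k\le k$, the second sum is at most $\int_0^\Lambda\ln(1/x)\,dx=\Lambda\ln(e/\Lambda)$. Hence $\ln m(P)\le2\Lambda\ln(en/\Lambda)$. This expression is increasing for $\Lambda\in(0,n]$, and $v(P)\le m(P)$, so the first inequality follows. The second follows from $1\le L\le2\ln N$.

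If $P$ is a combinatorial cube, then $F$ has $2k+2$ facets, all with the same $q_j$. Thus $p>1/2$ in every step, and \eqref{eq_beta} gives $1\le\E\,\beta(F_1)\le(3/4)^{d-1}N$.
\end{proof}

\begin{corollary}\label{cor_three}
For every $d\ge2$ there is a polytope $P$, given by a rational system in $LI(3)$ with $O(d)$ variables and inequalities, such that $(4/3)^{d-1}\le\nu(P)<2^d$.
\end{corollary}

\begin{proof}
We use a standard construction of matrices without vanishing minors. By Valiant \cite{Val}, there is an acyclic digraph with $d$ inputs, $d$ outputs and $O(d)$ arcs in which, for every $k$, any $k$ inputs are joined to any $k$ outputs by $k$ vertex-disjoint paths. Give the arcs weights. Let the inputs carry $x_1,\dots,x_d$, and let every other node carry the weighted sum of its predecessors. The outputs then carry $Mx$ for a $d\times d$ matrix $M$.

By Lindstr\"om's lemma \cite{Lin}, a minor of $M$ is a signed sum, over the systems of vertex-disjoint paths between its inputs and outputs, of the products of their arc weights. Different systems give different monomials. So every minor is a nonzero polynomial in the weights, and we can choose integer weights for which none vanishes.

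For all small $\varepsilon>0$, the polytope $P'=\{x\mid x\ge0,\ (I+\varepsilon M)x\le\mathbf 1\}$ is a combinatorial cube. Every minor of $I+\varepsilon M$ is a polynomial in $\varepsilon$ whose leading coefficient is a minor of $M$. Hence $P'$ is in general position for a suitable small rational $\varepsilon$. Now introduce a variable for every node and for every partial sum at a node. This gives a system in $LI(3)$ of size $O(d)$ whose feasible region is affinely isomorphic to $P'$. The bounds follow from Theorem \ref{thm_main} and Lemma \ref{lem_upper}.
\end{proof}

\section{Substitution of Variables on a Face}\label{sec_subst}

We now prove Theorem \ref{thm_merge}. The next lemma is the linear algebra behind the substitution used in \cite[Section 6]{FS16}.

\begin{lemma}\label{lem_blocks}
Let $G$ be a face of a polyhedron given by a system in $LI(2)$. Then $\lin G$ has a basis of vectors with pairwise disjoint supports.
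\end{lemma}

\begin{proof}
The space $\lin G$ is defined by the equations $A_ix=0$, for the inequalities $A_ix\le b_i$ that are tight on all of $G$. Join two variables if they occur together in one of these equations. In a connected component of the resulting graph, the value of one variable determines all others. So $\lin G$ is a direct sum of spaces of dimension at most one, each supported on its own component.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_merge}]
Let $(Q,\pi)$ be the lift and let $\pi_0$ be the linear part of $\pi$. For a face $F$ of $P$, the set $Q_F=Q\cap\pi^{-1}(F)$ is a face of $Q$ with $\pi(Q_F)=F$. Fix a basis of $\lin Q_F$ as in Lemma \ref{lem_blocks}, and call its vectors the \emph{blocks} of $F$. Let $\B(F)$ list their images under $\pi_0$. There are at most $N$ of them, and they span $\lin F$.

Let $F'\subseteq F$. Then $\lin Q_{F'}\subseteq\lin Q_F$, so every block $c'$ of $F'$ is a linear combination of blocks of $F$. We say that $c'$ \emph{uses} the blocks that have nonzero coefficient. The support of $c'$ contains the support of every block that it uses. Hence a block of $F$ is used by at most one block of $F'$.

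Give a block of $F$ weight $0$ if its image lies in $K$, weight $1$ if it lies in $H\setminus K$, and weight $1/2$ if it lies outside $H$. The total weight is $\beta(F,K)-\frac12\beta(F,H)$. It remains to show that a block $c'$ of $F'$ with $\pi_0(c')\notin K'$ uses weight at least $1$.

Such a block uses some block of positive weight, since otherwise $\pi_0(c')\in K\cap\lin F'\subseteq K'$. If it uses a block of weight $1/2$, then it uses a second one, since $\pi_0(c')\in\lin F'\subseteq H$. This proves the claim.
\end{proof}

\section{The Dual of a System of Difference Constraints}\label{sec_path}

Consider the linear program of maximizing $y_n-y_1$ subject to $y_j-y_i\le c_{ij}$ for $1\le i<j\le n$. Its constraints are in $LI(2)$. The feasible region of its dual is the polytope $\Path_n$ of unit flows from $1$ to $n$ in the complete acyclic digraph. Its vertices are the incidence vectors of the paths from $1$ to $n$.

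\begin{theorem}\label{thm_path}
$\nu(\Path_n)=n^{\Theta(\log n)}$.
\end{theorem}

The same growth is known for monotone Boolean formulas for connectivity \cite{KW}, and our upper bound is the usual recursive doubling. For the lower bound we again follow a random chain of faces. The polytope is far from general position, because a short cycle is parallel to almost all facets. We therefore choose faces that have few short cycles, and we discard these cycles by means of the subspace $K$ of Theorem \ref{thm_merge}.

\subsection{The Ingredients}

Let $M$ be a large integer, and put $g=\lfloor(\log_2M)/80\rfloor$ and $T=\lfloor (g\ln M)/8\rfloor$. Take $M$ \emph{switches} with four \emph{ports} each. Join the $4M$ ports by a uniformly random perfect matching, whose edges we call \emph{wires}. At the start every switch is \emph{open}. In each of $T$ rounds, every open switch is \emph{closed} with probability $1/g$. Closing a switch splits its ports into two pairs, in one of the three possible ways chosen uniformly. All choices are independent.

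Let $G_t$ be the following $4$-regular multigraph. Its vertices are the switches that are open after round $t$. Its edges are obtained by following the wires through the paired ports of closed switches. A closed sequence of wires that meets no open switch is kept as a \emph{free loop}, which we count as a cycle without vertices.

Orient the wires arbitrarily. Let $Z_t$ be the space of real flows on the wires such that the net inflow is zero at every open switch, and at every pair of ports of a closed switch. This is the cycle space of $G_t$, and $Z_{t+1}\subseteq Z_t$. A cycle of $G_t$ is \emph{short} if it has at most $g$ vertices. Let $K_t\subseteq Z_t$ be the span of the unit flows around the short cycles. A vertex is \emph{good} if it lies on no short cycle. We call $G_t$ \emph{sparse} if it has a vertex, and no connected subgraph with between $1$ and $4g$ vertices has more edges than vertices.

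\begin{lemma}\label{lem_sparse}
If $M$ is large enough, then with probability at least $1/2$ all of $G_0,\dots,G_T$ are sparse.
\end{lemma}

\begin{proof}
The number of switches that are open after round $T$ is binomial with mean $M(1-1/g)^T\ge Me^{-2T/g}\ge M^{3/4}$. With probability $1-o(1)$ it is at least $\sqrt M$. Fix the choices in all rounds so that this holds, and let $G_t$ have $m\ge\sqrt M$ vertices. The distribution of the wires is invariant under permutations of the $4m$ ports of open switches. Hence the edges of $G_t$ form a uniformly random perfect matching of these ports.

A connected graph with $k$ vertices and more than $k$ edges contains a spanning tree and two further edges. There are at most $4^k$ shapes for the tree, $m^k$ choices for its vertices, $16^k$ choices for the ports of its edges, and $(4k)^4$ choices for the two further edges. For $k\le4g$, given $k+1$ pairs of ports are all matched with probability at most $(2m)^{-k-1}$. So $G_t$ fails to be sparse with probability at most
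\[
\sum_{k\le4g}\frac{32^k(4k)^4}{m}=O(g^5M^{-1/4}).
\]
A union bound over the $T+1=O(\log^2M)$ graphs completes the proof.
\end{proof}

\begin{lemma}\label{lem_cycles}
Let $G_t$ be sparse. Then the following holds.
\begin{enumerate}
\item $K_t\ne Z_t$.
\item For every $z\in Z_t\setminus K_t$, at least $g$ good vertices have a port at which $z$ is nonzero.
\item If $t<T$, then $K_t\cap Z_{t+1}\subseteq K_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A connected graph with two different cycles has more edges than vertices. In particular the short cycles are pairwise disjoint.

For the first statement, let $G_t$ have $m$ vertices. Each free loop adds one dimension to both spaces. Apart from these, $Z_t$ has dimension at least $m+1$ and $K_t$ has dimension at most $m$.

For the second statement, subtract an element of $K_t$ so that $z$ vanishes on one edge of each short cycle. This changes nothing at good vertices. The result is nonzero, so its support contains a cycle $C$, and $C$ is not short. If all vertices of $C$ are good, we are done. Otherwise $C$ meets a short cycle $C_0$. Then $C\cup C_0$ has more than $4g$ vertices, so $C$ has more than $3g$. Take a path of $2g$ vertices along $C$ that starts on $C_0$. It meets no other short cycle, since the path and the two cycles would have at most $4g$ vertices. Hence at least $g$ of its vertices are good.

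For the third statement, let $z\in K_t\cap Z_{t+1}$, and let $C$ be a short cycle with nonzero coefficient in $z$. At a vertex of $C$, the flow $z$ is nonzero at exactly the two ports used by $C$. If this switch is closed in round $t+1$, then $z\in Z_{t+1}$ forces these two ports to be paired. So $C$ remains a cycle in $G_{t+1}$, and it is still short.
\end{proof}

\subsection{Proof of the Bounds}

\begin{proof}[Proof of Theorem \ref{thm_path}]
We begin with the upper bound. For $i\le j$ let $W_k(i,j)$ be the convex hull of the paths from $i$ to $j$ with at most $2^k$ arcs. Then $W_0(i,j)$ is a point, and
\[
W_k(i,j)=\conv\bigcup_{i\le l\le j}\bigl(W_{k-1}(i,l)+W_{k-1}(l,j)\bigr).
\]
Lemma \ref{lem_upper} gives $\omega(W_k(i,j))+1\le(2n)^k$ by induction. Now take $k=\lceil\log_2n\rceil$.

For the lower bound we first realize the spaces $Z_t$ on faces of $\Path_n$. Choose $M=\Theta(n^{1/3})$ such that $\ell=6M$ satisfies $\ell^2(\ell+1)+2\le n$. Let $\Gamma_t$ be the graph whose $\ell$ nodes are the ports and the midpoints of the wires. Each midpoint is adjacent to the two ends of its wire. Two ports of the same switch are adjacent if, after round $t$, the switch is open or they are paired.

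Build an acyclic network with a source, a sink, and nodes $(r,u,i)$ for all nodes $r,u$ of $\Gamma_t$ and $0\le i\le\ell$. It has arcs from the source to every $(r,r,0)$ and from every $(r,r,\ell)$ to the sink. It has an arc from $(r,u,i-1)$ to $(r,w,i)$ whenever $u=w$ or $uw$ is an edge of $\Gamma_t$. Number the nodes by increasing $i$, giving the source the number $1$ and the sink the number $n$. Setting the flow on all other arcs to zero defines a face $F_t$ of $\Path_n$, and $F_{t+1}\subseteq F_t$.

The vertices of $F_t$ describe the closed walks in $\Gamma_t$ of length at most $\ell$. Let $\varphi$ be the linear map that records the net number of passages through the first half of each wire. Then $\varphi(F_t)$ lies in $Z_t$, and it contains $0$ and the unit flow around every cycle of $G_t$. Hence $\varphi(\lin F_t)=Z_t$.

Apply Theorem \ref{thm_merge} with $N=\nu(\Path_n)$, and put $X_t=\beta(F_t,\varphi^{-1}(K_t))$. Fix the wires and the first $t<T$ rounds, and assume that $G_t$ is sparse. Let $Y$ be the space of flows on the wires that have net inflow zero at both pairs of ports of every good vertex closed in round $t+1$. Then $Z_{t+1}\subseteq Y$. Also $K_t\subseteq Y$, since the flows in $K_t$ vanish at good vertices. By the third part of Lemma \ref{lem_cycles}, Theorem \ref{thm_merge} applies to the preimages of $K_t$, $K_{t+1}$ and $Y$ under $\varphi$. It gives
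\[
X_{t+1}\le X_t-\tfrac12\,\beta(F_t,\varphi^{-1}(Y)).
\]

Consider an entry of $\B(F_t)$ that is counted by $X_t$, and its image $z\in Z_t\setminus K_t$. Let $z_1,\dots,z_4$ be the inflows at the ports of a vertex, so that their sum is zero. If $z_1+z_2=z_1+z_3=z_1+z_4=0$, then all four are zero. So wherever $z$ is nonzero, it violates at least one of the three pairings. By the second part of Lemma \ref{lem_cycles},
\[
\Pr[z\notin Y]\ge1-\Bigl(1-\frac1{3g}\Bigr)^g\ge1-e^{-1/3}>\frac14 .
\]
Thus the conditional expectation of $X_{t+1}$ is at most $\frac78X_t$.

Let $I_t$ be the indicator of the event that $G_0,\dots,G_t$ are sparse. Since $I_{t+1}\le I_t$, we get $\E[X_{t+1}I_{t+1}]\le\frac78\E[X_tI_t]$. If $I_T=1$, then $X_T\ge1$ by the first part of Lemma \ref{lem_cycles}. Lemma \ref{lem_sparse} now gives $\frac12\le(\frac78)^TN$, and $T=\Omega(\log^2n)$.
\end{proof}

\section{Assignments and the Case of one Dense Inequality}\label{sec_assign}

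The assignment polytope $\Assign_n$ consists of the doubly stochastic $n\times n$ matrices. It is the feasible region of the dual of minimizing $\sum_ap_a+\sum_bq_b$ subject to $p_a+q_b\ge c_{ab}$, which is a system in $LI(2)$.

\begin{theorem}\label{thm_assign}
Let $P$ be a polytope whose Hausdorff distance from $\Assign_n$, in the maximum norm on the entries, is at most $1/(20n^2)$. Then $\nu(P)=2^{\Omega(\sqrt n)}$.
\end{theorem}

For comparison, $\nu(\Assign_n)=2^{O(n)}$. This follows from Lemma \ref{lem_upper}, by taking the union over all sets of columns that can be matched to the first $\lfloor n/2\rfloor$ rows and recursing on both halves.

Let $\Cover_n$ be the polytope in $LI(2)$ with variables $p_a,q_b,z_{ab}\in[0,1]$, for $a,b\in[n]=\{1,\dots,n\}$, and with inequalities $p_a+z_{ab}\ge1$ and $z_{ab}\ge q_b$.

\begin{theorem}\label{thm_dense}
Let $P$ be the intersection of $\Cover_n$ with the halfspace $\sum_ap_a+\sum_bq_b\le n-1$. Then $\nu(P)=2^{\Omega(\sqrt n)}$.
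\end{theorem}

For both proofs we turn a lift into a communication protocol. Minimal certificates in $LI(2)$ consist of a bounded number of paths and cycles \cite{Sho,AS}, and this allows a binary search along them. The plan of searching a certificate and then applying \cite{RW} was used for tree-like cutting planes by Impagliazzo, Pitassi and Urquhart \cite{IPU}. Here we also have to make the cost independent of the coefficients and of the number of inequalities.

\begin{lemma}\label{lem_protocol}
Let $Q\subseteq\R^N$ be nonempty and given by a system in $LI(2)$. Let $s_1,\dots,s_m$, $m\ge2$, be affine functions with $0\le s_j\le2$ on $Q$. Alice receives a point $x\in Q$. Bob receives a set $S\subseteq[m]$ such that $\sum_{j\in S}s_j\ge1$ on all of $Q$. There is a randomized protocol with $O(\log^2(Nm))$ bits, in which Bob announces an element of $S$ or fails, such that for every $J\subseteq S$
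\[
\Pr[\text{Bob fails or announces an element of }J]\le\sum_{j\in J}s_j(x)+\frac1{10}.
\]
\end{lemma}

\begin{proof}
\emph{The certificate.} By the Farkas lemma and Carath\'eodory's theorem, an affine function that is nonnegative on $Q$ is a sum of at most $N+1$ affine functions, each nonnegative on $Q$ and depending on at most two variables. Bob decomposes every $s_j$ with $j\in S$ in this way, and labels its summands with $j$. He also decomposes $\sum_{j\in S}s_j-1$, negates these summands, and leaves them unlabelled. He obtains \emph{terms} $t_1,\dots,t_r$, where $r\le R=(m+1)(N+1)$, such that
\[
\sum_ht_h=1\ \text{ on }\R^N,\qquad\sum_h|t_h|\le4m\ \text{ on }Q .
\]
The vectors $\mu\in\R^r_{\ge0}$ for which $\sum_h\mu_ht_h$ is constant on $\R^N$ form a pointed polyhedral cone that contains $\mathbf 1$. Bob writes $\mathbf 1=\sum_i\mu^i$ as a sum of at most $r$ nonzero vectors on extreme rays. The constants $\delta_i=\sum_h\mu^i_ht_h$ sum to $1$.

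\emph{Ordering the terms.} Fix $i$, and let the support of $\mu^i$ consist of $k$ terms. Since $\mu^i$ is extreme, their linear parts have rank $k-1$. So $k\le N+1$, and at least $k-1$ variables occur in them. Each of these variables occurs in at least two terms, and there are at most $2k$ occurrences in total. Hence at most two variables occur in three or more terms.

Regard each of the other variables as an edge between its two terms. The resulting multigraph has maximum degree two. List the terms along its paths and cycles, one component after the other. Let $f_l$ be the sum of $\mu^i_ht_h$ over the first $l$ terms. An edge with both ends among these terms cancels in $f_l$, and at most two edges have exactly one end among them. So every $f_l$ depends on at most four variables. Moreover $f_0=0$, $f_k=\delta_i$, and $|f_l|\le4m$ on $Q$, because $0\le\mu^i\le\mathbf 1$.

\emph{Evaluating a partial sum.} Put $\theta=1/(20R^2)$. For a set $D$ of at most four variables, let $V_D$ be the space of bounded functions on $Q$ that are restrictions of affine functions of these variables, with the supremum norm. Its dimension is at most five. Evaluation at $x$ lies in the unit ball of the dual space. The players agree in advance on a $\theta/(4m)$-net of this ball. By the usual volume bound, $(12m/\theta)^5$ points suffice.

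To evaluate $f_l$, Bob sends its set $D$ of variables, and Alice returns the first net point within distance $\theta/(4m)$ of evaluation at $x$. This takes $O(\log(Nm))$ bits and gives Bob a number $\tilde f_l$ with $|\tilde f_l-f_l(x)|\le\theta$. For fixed inputs, $\tilde f_l$ depends only on $i$ and $l$. At the two ends he uses the exact values $\tilde f_0=0$ and $\tilde f_k=\delta_i$.

\emph{The search.} Write $y^+=\max\{y,0\}$. Bob chooses $i$ with probability $\delta_i^+/\sum_{i'}\delta_{i'}^+$, which is at most $\delta_i^+$. He then chooses $\tau$ uniformly in $(0,\delta_i]$. A binary search that maintains indices $a<b$ with $\tilde f_a<\tau\le\tilde f_b$ finds an $l$ with $\tilde f_{l-1}<\tau\le\tilde f_l$, after at most $\lceil\log_2(N+1)\rceil$ evaluations. Bob announces the label of the $l$-th term, and he fails if it has none.

If the $l$-th term is $t_h$, then $\tilde f_l-\tilde f_{l-1}\le\mu^i_ht_h(x)^++2\theta$. The right side therefore bounds the probability that Bob chooses $i$ and ends at $t_h$. Summing over $i$, he ends at $t_h$ with probability at most $t_h(x)^++2\theta R$. The unlabelled terms have $t_h(x)\le0$. The terms with label $j$ are nonnegative at $x$ and sum to $s_j(x)$. Since $2\theta R^2=1/10$, the lemma follows.
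\end{proof}

In the \emph{matching game}, one player holds a bijection $\sigma$ from $n$ rows to $n$ columns. The other holds a set $U$ of rows and a set $W$ of columns with $|U|+|W|=n+1$. They have to find a \emph{witness}, that is, a pair $(a,\sigma(a))\in U\times W$. The next lemma follows the argument of Raz and Wigderson \cite{RW}; we include the reduction in the form we need. It rests on the theorem that deciding whether two subsets of $[k]$ are disjoint needs $\Omega(k)$ bits of communication, with public randomness and error at most $1/3$ \cite{KS,Raz}.

\begin{lemma}\label{lem_game}
A randomized protocol that announces a witness with probability at least $4/5$ on every input of the matching game uses $\Omega(n)$ bits.
\end{lemma}

\begin{proof}
Let $k=\lfloor(n-1)/2\rfloor$, and let the players hold $X,Y\subseteq[k]$. Use rows $a_0,a_i,a_i'$ and columns $b_0,b_i,b_i'$ for $i\in[k]$. The first player maps $a_0$ to $b_0$. She maps $(a_i,a_i')$ to $(b_i',b_i)$ if $i\in X$, and to $(b_i,b_i')$ otherwise. The second player puts $a_0,a_1,\dots,a_k$ into $U$ and $b_0$ into $W$. He adds $b_i'$ to $W$ if $i\in Y$, and $a_i'$ to $U$ otherwise. If $n$ is even, the remaining row is put into $U$ and mapped to the remaining column. Then $|U|+|W|=n+1$, and the witnesses are $(a_0,b_0)$ and the pairs $(a_i,b_i')$ with $i\in X\cap Y$.

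The players rename the rows and the columns by public uniformly random permutations, and run the protocol. If $X\cap Y=\emptyset$, it returns $(a_0,b_0)$ with probability at least $4/5$. If $i\in X\cap Y$, then exchanging $a_0$ with $a_i$ and $b_0$ with $b_i'$ preserves $\sigma$, $U$ and $W$. So these two witnesses are equally likely, and $(a_0,b_0)$ is returned with probability at most $1/2$. A constant number of repetitions thus decides disjointness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_assign}]
Let $(Q,\pi)$ be a lift of $P$ with $N$ variables. Put $\varepsilon=1/(20n^2)$ and $s_{ab}(x)=\pi(x)_{ab}+\varepsilon$. For every $x\in Q$ there is a doubly stochastic matrix $Y$ with $Y_{ab}\le s_{ab}(x)\le Y_{ab}+2\varepsilon$. Hence $0\le s_{ab}\le2$ on $Q$.

Let Bob hold $(U,W)$ and take $S=U\times W$. The entries of $Y$ in $S$ sum to at least $|U|-(n-|W|)=1$, so $S$ is a valid input for Lemma \ref{lem_protocol}. Let Alice hold $\sigma$ and take $x\in Q$ with $\pi(x)$ within distance $\varepsilon$ of the permutation matrix of $\sigma$. Every pair in $S$ that is not a witness has $s_{ab}(x)\le2\varepsilon$. The protocol therefore finds a witness with probability at least $1-2\varepsilon n^2-1/10=4/5$. By Lemma \ref{lem_game} we get $\log^2(Nn^2)=\Omega(n)$, that is, $N=2^{\Omega(\sqrt n)}$.
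\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dense}]
Let $(Q,\pi)$ be a lift of $P$ with $N$ variables. Let $s_{ab}$ be the function $z_{ab}-q_b$ composed with $\pi$, so that $0\le s_{ab}\le1$ on $Q$. This time Bob holds $\sigma$, and he takes $S=\{(a,\sigma(a))\mid a\in[n]\}$. This is a valid input, since on $P$
\[
\sum_a\bigl(z_{a\sigma(a)}-q_{\sigma(a)}\bigr)\ge\sum_a\bigl(1-p_a-q_{\sigma(a)}\bigr)\ge1 .
\]
Alice holds $(U,W)$. She lets $p$ and $q$ be the incidence vectors of the complements of $U$ and $W$, and puts $z_{ab}=\max\{1-p_a,q_b\}$. Then $\sum_ap_a+\sum_bq_b=n-1$, so this point lies in $P$. She takes a preimage $x\in Q$. It satisfies $s_{ab}(x)=0$ unless $(a,b)\in U\times W$. So the protocol of Lemma \ref{lem_protocol} finds a witness with probability at least $9/10$, and Lemma \ref{lem_game} gives $N=2^{\Omega(\sqrt n)}$.
\end{proof}

\end{document}
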